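# Few Option Calls Suffice for Finite Episodic Task Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that does not know which of several Markov decision problems it faces must, in general, act on its history. While a Markov option is running, the history is ignored. We ask how many times in an episode such an agent has to choose a new option.

For $n$ known, finite, episodic tasks, we give a bound that does not depend on the number of states or actions, the episode length, or how hard the tasks are to tell apart. Every history-dependent policy can be replaced by an agent that makes $\tilde O(n^2/\varepsilon^2)$ calls to a set of $\exp(\tilde O(n))$ options. The number of calls drops to $\tilde O(n/\varepsilon^2)$ if a factor logarithmic in the episode length is allowed. In every task, every nonnegative expected cost grows by at most a factor $1+\varepsilon$ and a small additive term. The options are randomized, depend on the policy, and may use the last transition to decide whether to terminate. For bounded exponential families with $d$ parameters, the number of calls is polynomial in $d$ and $1/\varepsilon$, and polylogarithmic in $n$ and the episode length.

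We also show that $\Omega(n/\varepsilon)$ calls can be necessary, and so can $\exp(\Omega(n))$ options. If episodes begin with a Gaussian hint about the task, the worst-case number of calls is $n/\varepsilon$ up to logarithmic factors. We make no claim of computational efficiency.

## 1 Introduction

Options let a reinforcement learning agent replace many small decisions by a few large ones (Sutton, Precup & Singh, 1999). Perkins and Precup (1999) proposed to judge them on a *task distribution*: each episode takes place in a randomly drawn Markov decision problem (MDP) whose identity is hidden. The model has since been studied as the multi-environment, multi-model or latent MDP (Raskin & Sankur, 2014; Steimle, Kaufman & Denton, 2021; Kwon et al., 2021).

One of Perkins and Precup's agents keeps Bayesian beliefs about the task, but acts on them only when an option ends. In their experiments, options lasting 20 steps did better than primitive actions, while options lasting 100 steps gave poor final performance. This raises a basic question. How much temporal abstraction can a task distribution tolerate, and when should its options terminate?

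For one task the answer is classical. A single Markov policy reproduces the expected state-action counts of any policy (Derman & Strauch, 1966), so one option is enough. With two tasks this fails, since every step may bring new evidence. The obvious remedy is to choose again whenever the beliefs have moved by some small $\alpha$. But each stale choice may then lose order $\alpha$, and beliefs can make order $1/\alpha^2$ such moves, so this argument gives nothing.

Existing analyses bound the time needed to identify the task. They assume separated tasks (Chen et al., 2024), use an information horizon (Arumugam & Singh, 2022), or count informative steps, with a bound exponential in the bit length of the transition probabilities (Bordais & Raskin, 2026). These quantities grow without limit as the tasks become similar, which is the case of interest for transfer. Kwon et al. (2024) concatenate a few Markov policies, but do so to collect data, not to behave well. Algorithms with few policy switches (Bai et al., 2019; Qiao et al., 2022; Zhang et al., 2022) attain particular regret rates over repeated episodes of one MDP, and their switch counts grow with the horizon.

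We prove an approximate Derman–Strauch theorem for any finite family of finite episodic tasks. It applies to every policy, in all tasks at once, within a single episode whose actions may be irreversible. To our knowledge, no bound on the number of calls that is independent of horizon and separation was known even for two tasks. The termination rule is explicit and does not depend on the policy or the costs: an option ends with a probability that measures how informative the last step was.

Several ingredients have precedents. Joulani, György and Szepesvári (2013) simulate a bandit algorithm from a buffer of observations. Kalai and Vempala (2005) use random perturbations to make updates rare. Our subtraction of one flow from another resembles the splitting of Nummelin (1978). Independent noise appears as a catalyst for stochastic orders in Pomatto, Strack and Tamuz (2020).

Section 2 defines the model. Section 3 states the upper bounds and simulates one stretch of an episode. Section 4 joins the stretches together, and Section 5 gives lower bounds.

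## 2 Problem Definition

There are $n\ge2$ tasks with common finite sets of states, actions and outcomes, and a common start state. In task $i$, action $a$ in state $s$ produces outcome $y$ with probability $p_i(e)$, where $e=(s,a,y)$ is called a *transition*. A transition either ends the episode or determines the next state. Observed rewards, if there are any, are part of the outcome. The agent knows the list of tasks, but not which one it is in.

A *policy* may be randomized and may depend on the whole history. We assume that the expected number of remaining steps is at most some $T<\infty$, from every state, under every policy and in every task. This covers discounting, and it covers finite horizons when time is part of the state.

### 2.1 Options

An *option* consists of a stationary randomized policy $\mu(a\mid s)$ and a probability $\beta(e)$ of terminating after transition $e$. If states record the last transition, this is a Markov option in the usual sense.

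An *option agent* selects an option at the start of the episode and after each termination. Each selection is a *call*. The agent may use its history and private randomness when it makes a call, but it has no control between calls.

### 2.2 Performance Measures

For a cost function $c(s,a)\ge0$, let $V_i^\pi(c)$ be the expected total cost of policy $\pi$ in task $i$. Let $V_i^{\max}(c)$ be its supremum over policies and start states. An agent $\sigma$ *$(\varepsilon,\eta)$-simulates* $\pi$ if

$$V_i^\sigma(c)\le(1+\varepsilon)V_i^\pi(c)+\eta V_i^{\max}(c)\qquad\text{for all } i \text{ and all } c\ge0. \tag{1}$$

The choice $c=1$ measures the time to finish. The choice $c=V_i^*-Q_i^*$, formed from the optimal values for any reward function, measures regret. In particular, if all expected returns lie in $[0,1]$, then $\sigma$ loses at most $\varepsilon+\eta$ relative to $\pi$ in each task. Taking $\pi$ to be Bayes-optimal gives a nearly Bayes-optimal option agent.

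Throughout, $\varepsilon,\eta\in(0,1/2]$, norms are Euclidean, and implied constants are absolute. We write $\mathbf 1_i$ for the $i$th unit vector and $\mathcal N(\theta)$ for the Gaussian law with mean $\theta$ and identity covariance.

## 3 Algorithm

We give one construction with three guarantees.

**Theorem 1.** *Let $L=\log(n/(\varepsilon\eta))$. Every policy is $(\varepsilon,\eta)$-simulated by an option agent that uses a set of $\exp(O(nL^2))$ options and never makes more than*

$$O\!\left(\frac{n}{\varepsilon^2}\,L^5\,\big(L+\min\{n,\log T\}\big)\right)$$

*calls in an episode.*

A *hint* is a sample of $\mathcal N(\mathbf 1_i)$ in $\mathbb R^n$, shown before an episode of task $i$ begins. When there is a hint, both $\pi$ and $\sigma$ may use it.

**Theorem 2.** *With a hint, every policy is $(\varepsilon,\eta)$-simulated by an option agent that makes at most $O(n\varepsilon^{-1}L^5(L+\min\{n,\log T\}))$ calls, with $L$ as above.*

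Perkins and Precup suggested that tasks will often differ in only a few parameters. Their discretized Gaussian friction distributions have the following form with $d=3$.

**Theorem 3.** *Suppose that $p_i(e)=q(e)\exp\langle\vartheta_i,F(e)\rangle$, where $\vartheta_i,F(e)\in\mathbb R^d$, $|F(e)|\le1$, $|\vartheta_i|\le B$ and $B\ge1$. Let $L=\log(dBT\log(2n)/(\varepsilon\eta))$. Every policy is $(\varepsilon,\eta)$-simulated by an option agent that makes at most $O(d^5\varepsilon^{-2}L^8(L+\log n))$ calls.*

The main idea is to give the agent a few weak Gaussian signals about the task, which we call *reserves*. With their help, it runs one option and then invents a stretch of history for $\pi$ that has exactly the right distribution. It also recovers reserves as good as the ones it started with. The same reserves can therefore be used again and again. They are so weak that pure noise can replace them, and this replacement is paid for when they are drawn, not at each call.

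The parameters $K\ge1$ and $w\in(0,1/2]$ are chosen in Section 4. Put

$$\lambda=e^{-4},\quad m=\lceil K/\lambda\rceil,\quad R=\frac1{4\sqrt{K+\min\{n,\log4T\}}},\quad \rho=\frac{wR}{12K},\quad\delta=\frac R{2m}.$$

### 3.1 The Termination Rule

Fix a nonempty set $J$ of tasks, called *anchors*, and let $\bar p$ be the average of their transition probabilities. In an anchor task, any policy ends the episode within $\lceil2T\rceil$ steps with probability at least $1/2$. Since $\bar p\ge p_j/|J|$, episodes have bounded expected length under $\bar p$ as well.

When $\bar p(e)>0$, let $r(e)=(p_j(e)/\bar p(e)-1)_{j\in J}$. Call $e$ *small* if $\bar p(e)>0$ and $|r(e)|\le\rho$, and *large* otherwise. Define

$$\psi(s,a)=\mathbb E_{y\sim\bar p}\min\left\{\frac{|r(e)|^2}{\rho^2},\frac{|r(e)|}{\rho}\right\},\qquad
\beta_J(e)=\begin{cases}\min\{1,\psi(s,a)\}&e\text{ small},\\ 1&e\text{ large}.\end{cases}\tag{2}$$

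A *phase* lasts until $\beta_J$ fires or the episode ends. Every transition of a phase except possibly the last is small. For small $e$, put

$$g(e)=\frac1w\left(\log\frac{p_j(e)}{\bar p(e)}\right)_{j\in J}.$$

Write $H(p,p')=\sum_y(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance at a given pair $(s,a)$.

**Lemma 1.** *(a) Under $\bar p$ and any policy, with probability at least $1-3e^{-K}$, all partial sums of $g$ before the last step of the phase have norm at most $R/2$.*

*(b) In any task $i$, the probability that $\beta_J$ fires on a step from $(s,a)$ is at most $74\rho^{-2}\sum_{j\in J}H(p_i,p_j)$.*

**Proof:** (a) Let $\zeta=wg(e)$ on small transitions and $\zeta=0$ on large ones. On small transitions $|\zeta-r|\le|r|^2$, so $|\zeta|\le2|r|\le2\rho$. Given $(s,a)$, the vector $r$ has mean zero under $\bar p$. Hence

$$|\mathbb E\zeta|\le\mathbb E[|r|^2;\text{small}]+\mathbb E[|r|;\text{large}]\le\rho\psi,\qquad\mathbb E|\zeta|^2\le4\rho^2\psi.$$

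Let $\Psi_t$ be the sum of $\psi$ over the first $t$ steps. The phase survives a step with probability at most $e^{-\psi}$, so $e^{\Psi_t}\mathbb 1\{\text{it survives }t\text{ steps}\}$ is a supermartingale. The probability that it survives a step with $\Psi_t>K$ is therefore at most $e^{-K}$.

Over the steps with $\Psi_t\le K$, the conditional means contribute at most $\rho K$. For the centered sum we use Bernstein's inequality in Hilbert space (Pinelis, 1994, Theorem 3.4). A martingale started at zero, with increments of norm at most $b$ and summed conditional second moments at most $v$, ever reaches norm $z$ with probability at most $2\exp(-z^2/(2v+2bz/3))$. With $b=4\rho$, $v=4\rho^2K$ and $z=5\rho K$, this is at most $2e^{-K}$. Finally, $6\rho K=wR/2$.

(b) Let $H_*=\sum_{j\in J}H(p_i,p_j)$. Convexity gives $H(p_i,\bar p)\le H_*/|J|$. The triangle inequality for $\sqrt H$ then gives $\sum_jH(p_j,\bar p)\le4H_*$.

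The function $\min\{u,\sqrt u\}$ is subadditive, and $\min\{x^2,|x|\}\le6(\sqrt{1+x}-1)^2$ for $x\ge-1$. Thus

$$\psi\le\rho^{-2}\sum_j\mathbb E_{\bar p}\min\{r_j^2,|r_j|\}\le24\rho^{-2}H_*.$$

Also $p_i(\text{large})\le2\bar p(\text{large})+2H(p_i,\bar p)\le2\psi+2H_*$. The firing probability is at most $3\psi+2H_*\le74\rho^{-2}H_*$. q.e.d.

### 3.2 Exchanging Histories

Say that task $i$ is *covered* if there is a vector $\theta_i\in\mathbb R^J$ with $|\theta_i|\le1/2$ such that

$$p_i(e)=\bar p(e)\exp\langle\theta_i,g(e)\rangle\quad\text{for all small }e.\tag{3}$$

Each anchor is covered, with $\theta_i=w\mathbf 1_i$. We fix one such vector for each covered task. A *reserve* is a random vector whose law in covered task $i$ is $\mathcal N(\theta_i)$. Its law under the reference model $\bar p$ is $\mathcal N(0)$, with density $\varphi$.

A *script* $A$ describes the behavior to be simulated during one phase. It consists of a random *seed* $\omega$ and a policy that may depend on the seed. Each seed specifies a start state and an *offset* $\ell(\omega)\in\mathbb R^J$. The seed has a given reference law. Its law in covered task $i$ has density $e^{\langle\theta_i,\ell(\omega)\rangle}/z_i$ with respect to the reference law, where $z_i$ normalizes. Seeds will let many histories share one option. A *run* consists of a seed and a complete phase.

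A *prefix* $h=(\omega,e_1,\dots,e_t)$ is an initial part of a run after which the phase continues. Put $\ell(h)=\ell(\omega)+\sum_kg(e_k)$. Let $M_A(dh,a)$ be the reference probability that the run begins with $h$ and next takes action $a$.

Now add an independent reserve $D$ and track $x=D+\ell(h)$. The *flow* $f(s,a,x)$ of a policy is the density, under the reference model, of its expected number of steps with state $s$, action $a$ and this value of $x$. The policy may depend on $D$. The script itself ignores $D$, so its flow is

$$f_A(s,a,x)=\int_{h\text{ ends in }s}\varphi(x-\ell(h))\,M_A(dh,a).\tag{4}$$

**Lemma 2.** *Let $A^*$ be a policy that starts from the seed of $A$, may use $D$, and has flow $f_A$. In every covered task, $A^*$ and $A$ have the same expected state-action counts. Moreover, a task-independent randomization turns a run of $A^*$ into a pair distributed as a run of $A$ and an independent reserve. The last transition is unchanged.*

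**Proof:** By (3), the likelihood ratio of $(h,D)$ in task $i$ to the reference model is $\exp(\langle\theta_i,x\rangle-|\theta_i|^2/2)/z_i$. This depends only on $x$. Equal reference flows therefore give equal flows in task $i$, and integrating over $x$ gives equal counts.

The chance of ending the phase with outcome $y$ depends only on $(s,a)$ and the task. So the last transition $(s,a,y)$ and the value of $x$ just before it have the same joint law under $A^*$ and $A$.

Under $A$, the conditional law of the preceding prefix is proportional to $\varphi(x-\ell(h))M_A(dh,a)$ on prefixes ending in $s$. This law does not involve $i$. Draw $h$ from it, append $(s,a,y)$, and return $x-\ell(h)$ as the reserve. q.e.d.

### 3.3 Splitting Off a Markov Policy

The next lemma is the central step. Once a reserve is added, the flow of any script with small offsets contains a constant fraction of the flow of a stationary policy that is only rarely cut short.

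**Lemma 3.** *Let the offsets of $A$ have norm at most $R/2$. There are a stationary policy $\mu$ and a policy $A'(a\mid s,x)$ such that the following policy $A^*$ has flow $f_A$. It tosses a coin with probability $\lambda$ of heads. On tails it follows $A'$. On heads it follows $\mu$ until a certain abort rule applies, and then follows $A'$. In every covered task, the probability of an abort given heads is at most $13e^{-K}$.*

**Proof:** *The stationary policy.* Call a prefix *tame* if $|\ell|\le R$ on it and on all its initial parts. Let $v(s,a)$ be the $M_A$-mass of tame prefixes that end in $s$ and are followed by $a$. Let $\bar\ell(s,a)$ be the mean of $\ell$ over these prefixes, so $|\bar\ell|\le R$. Put $v(s)=\sum_av(s,a)$ and $\mu(a\mid s)=v(s,a)/v(s)$, with an arbitrary choice when $v(s)=0$.

Let $v^+(s)\ge v(s)$ be the mass of prefixes ending in $s$ whose proper initial parts are all tame. Consider the process that, on reaching $s$, quits with probability $1-v(s)/v^+(s)$ and otherwise follows $\mu$. Here $0/0=0$.

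Under the reference model, its expected numbers of arrivals solve $\nu=\nu_0+Q\nu$, where $\nu_0$ is the start distribution and $Q$ is its one-step kernel within the phase. The vector $v^+$ solves the same equation. The solution is unique: the difference of two solutions is fixed by $Q^t$, and $Q^t$ sends every finite measure to zero as $t\to\infty$ because phases end. Thus the process has state-action counts $v(s,a)$. It quits with probability $\sum_s(v^+(s)-v(s))\le3e^{-K}$, by Lemma 1(a).

*The abort rule.* Abort when this process quits. Also abort, before executing the chosen action $a$ at prefix $h$, unless

$$|\ell(h)|\le R,\qquad|\langle D,\ell(h)\rangle|\le1,\qquad|\langle D,\bar\ell(s,a)\rangle|\le1.\tag{5}$$

Let $f_\mu$ be the flow of this process up to its abort. Under (5), with $x=D+\ell(h)$,

$$\varphi(D)=\varphi(x)\exp\big(\langle D,\ell(h)\rangle+|\ell(h)|^2/2\big)\le e^{3/2}\varphi(x).$$

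Hence $f_\mu(s,a,x)\le e^{3/2}v(s,a)\varphi(x)$.

Wherever $f_\mu(s,a,x)>0$, condition (5) also gives $\langle x,\bar\ell(s,a)\rangle\ge-1-R^2\ge-2$. Restricting (4) to tame prefixes and applying Jensen's inequality, we get

$$f_A(s,a,x)\ge v(s,a)\varphi(x)\exp\big(\langle x,\bar\ell(s,a)\rangle-R^2/2\big)\ge e^{-5/2}v(s,a)\varphi(x).$$

Therefore $f'=f_A-\lambda f_\mu$ is nonnegative everywhere.

*The remainder.* Let $f_0(s,x)$ be the initial density and $f_{\rm ab}(s,x)$ the density of aborts. Define

$$(Pf)(s,x)=\sum_e\bar p(e)(1-\beta_J(e))\,f(s',a',x-g(e)),$$

where the sum is over small nonterminal transitions $e=(s',a',y)$ leading to $s$. Conservation of probability gives $\sum_af_A=f_0+Pf_A$ and $\sum_af_\mu+f_{\rm ab}=f_0+Pf_\mu$. Subtracting,

$$\sum_af'=(1-\lambda)f_0+\lambda f_{\rm ab}+Pf'.\tag{6}$$

Let $A'(a\mid s,x)$ be proportional to $f'(s,a,x)$, and arbitrary where these all vanish. Equation (6) is the balance equation for $A'$, started on tails and after aborts. Its integrable solution is unique, by the argument above. So $A^*$ has flow $\lambda f_\mu+f'=f_A$.

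*The abort probability.* Under the reference model, the process quits or violates $|\ell|\le R$ with probability at most $6e^{-K}$. At the first such event $|\ell|\le2R$, because $|g|\le2\rho/w\le R$. The likelihood ratio of task $i$ is then at most $e^{R+R/4}<2$. These two causes contribute at most $12e^{-K}$.

For the other conditions in (5), write $D=\theta_i+\xi$. The standard Gaussian $\xi$ is independent of the process run without (5). Each tested vector $u$ has $|u|\le R$, so a violation requires $|\langle\xi,u\rangle|>1/2$. There are two cases.

- If $\log4T\le n$, take a union bound over the tested vectors, whose expected number is at most $2T$. This gives probability at most $4T\exp(-1/(8R^2))\le e^{-K}$.
- Otherwise, $|\xi|\le\sqrt n+\sqrt{2K}\le1/(2R)$ with probability at least $1-e^{-K}$, and then no violation is possible.

q.e.d.

### 3.4 Repeating the Split

Further reserves let us treat the remainder in the same way. Partition $\mathbb R^J$ into congruent cubes of diameter $\delta$.

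**Lemma 4.** *Let the offsets of $A$ have norm at most $\delta$. There is a task-independent procedure that takes the seed of $A$ and $m$ independent reserves, and acts for one phase. In every covered task:*

1. *Its output is distributed as a run of $A$ together with $m$ independent reserves. This run ends with the same transition as the real phase.*
2. *Its expected state-action counts are those of $A$.*
3. *Before acting it names a stationary policy, and it follows that policy throughout the phase except with probability at most $14e^{-K}$.*

*The named policy is determined by $A$, the cubes containing the reserves, and an index in $\{0,\dots,m\}$.*

**Proof:** We use induction on the number $k$ of reserves. We allow offsets of norm $(m-k+1)\delta$ and prove the bound $13e^{-K}+(1-\lambda)^k$ in item 3. For $k=0$, name a fixed policy and run $A$ itself.

For $k\ge1$ the offsets are at most $m\delta=R/2$. Apply Lemma 3 with the last reserve $D$, and toss its coin. On heads, name $\mu$ and run $A^*$, leaving the other reserves untouched.

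On tails, condition on the cube containing $D$, and let $u$ be its center. Form a new script with seed $(\omega,D)$, offset $\ell(\omega)+D-u$, and policy $A'$. Its reference seed law is that of $(\omega,D)$ conditioned on the cube. In task $i$, the conditional law of this seed has the required exponential density. Simulate the new script with the other $k-1$ reserves, by induction.

In both cases we obtain a correctly distributed run of $A^*$ with its reserve, and $k-1$ reserves independent of them. The run ends with the real last transition, and the expected real counts are those of $A^*$. Lemma 2 now gives items 1 and 2.

The exceptional probabilities satisfy $q_k\le13\lambda e^{-K}+(1-\lambda)q_{k-1}$, which proves the inductive bound. Finally, $(1-\lambda)^m\le e^{-K}$. The named policy depends only on $A$, the level at which heads occurred, and the cubes met before it. q.e.d.

## 4 Simulation Details

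We now choose the anchors, count the phases, and remove the need for true reserves.

### 4.1 Choosing the Anchors

Along a history, let $\Lambda_j(t)$ be the product of $p_j$ over the first $t$ transitions. The *deficit* of task $j$ is $\Delta_j(t)=\log(\max_k\Lambda_k(t)/\Lambda_j(t))$. Put $\Gamma=K+\log n$. A task is *active* as long as its deficit has never exceeded $\Gamma$. It is *spent* once its deficit has exceeded a threshold $\Gamma'\ge\Gamma$.

An *epoch* starts by choosing anchors among the active tasks. It consists of phases with those anchors, and it ends with the first phase after which an anchor is spent.

For Theorems 1 and 2, all active tasks are anchors. We set $\Gamma'=\Gamma$ and $E=n'=n$.

For Theorem 3, the anchors are the vertices of a simplex of largest volume among the active $\vartheta_i$, within their affine hull. This is the barycentric spanner construction of Awerbuch and Kleinberg (2008). By Cramer's rule, each active $\vartheta_i$ is an affine combination of at most $d+1$ anchors, with coefficients in $[-1,1]$. Equation (3) holds with $\theta_i$ equal to $w$ times the coefficient vector, so $|\theta_i|\le w\sqrt{d+1}$.

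In this case, let $t_*=\lceil2T\rceil\lceil2K\rceil$, and let $E$ be the least positive integer with

$$2^E>(1+4EB^2t_*^2)^d.\tag{7}$$

Then $E=O(d\log(dBt_*))$. We set $\Gamma'=(1+\sqrt E)\Gamma$ and $n'=(d+1)E$.

### 4.2 Counting the Phases

**Lemma 5.** *Run any policy in task $i$, dividing its episode as above. With probability at least $1-4e^{-K}$, task $i$ stays active, at most $E$ epochs begin, and at most $N_0=O(n'\Gamma'\rho^{-2})$ phases begin.*

**Proof:** Let $S_j(t)$ be the sum of $H(p_i,p_j)$ over the first $t$ steps. Both $\Lambda_j/\Lambda_i$ and $\sqrt{\Lambda_j/\Lambda_i}\,e^{S_j/2}$ are nonnegative supermartingales in task $i$. For the second, note that $\mathbb E_i\sqrt{p_j/p_i}=1-H(p_i,p_j)/2$. With probability at least $1-2ne^{-\Gamma}=1-2e^{-K}$, none of them ever exceeds $e^\Gamma$. Then $i$ stays active, and

$$S_j(t)\le\Delta_j(t)+2\Gamma\quad\text{for all }j,t.\tag{8}$$

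*Epochs.* When all active tasks are anchors, each completed epoch removes a task. So at most $n$ epochs begin.

For Theorem 3 we use the determinant argument behind the eluder dimension (Russo & Van Roy, 2013). Except with probability $e^{-K}$, the episode has at most $t_*$ steps. Suppose that $E$ epochs are completed. Let $j_k$ be an anchor that becomes spent in epoch $k$, and let $X_k$ be the sum of $F$ over the history up to that moment. Put $u_k=\vartheta_i-\vartheta_{j_k}$.

Both $i$ and $j_k$ were active when epoch $k$ began, and $i$ remains active. Therefore

$$|\langle u_k,X_l\rangle|\le\Gamma\quad(l<k),\qquad\langle u_k,X_k\rangle>\sqrt E\,\Gamma.$$

Let $G_k=(\Gamma/2B)^2\,\mathrm{Id}+\sum_{l<k}X_lX_l^\top$. Then $u_k^\top G_ku_k\le k\Gamma^2\le E\Gamma^2$. Cauchy–Schwarz gives $X_k^\top G_k^{-1}X_k\ge1$, so $\det G_{k+1}\ge2\det G_k$. But $|X_k|\le t_*$, so $\det G_{E+1}/\det G_1\le(1+4EB^2t_*^2)^d$. This contradicts (7).

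*Phases.* In both cases, at most $n'$ tasks ever serve as anchors. In each epoch, at most one firing occurs on a step that starts with a spent anchor. Let $U$ count the firings on all other steps, and let $W$ be the sum of the conditional firing probabilities of those steps.

By (8), the Hellinger sum of an anchor over steps that start before it is spent is at most $\Gamma'+2\Gamma+2\le5\Gamma'$. Lemma 1(b) gives $W\le370n'\Gamma'\rho^{-2}$. The running value of $2^Ue^{-W}$ is a supermartingale, so $U\le2(W+K)$ except with probability $e^{-K}$. At most $U+E+1$ phases begin. q.e.d.

### 4.3 An Agent with True Reserves

Fix $\pi$. The *informed agent* maintains a virtual history $\tau$ of $\pi$, with its phase boundaries marked. The virtual history ends in the real current state, and it determines the active tasks and the anchors.

For Theorem 1, the informed agent in task $i$ receives $m$ independent samples of $\mathcal N(w\mathbf 1_i)$ at the start. It discards coordinates as tasks become inactive. For Theorem 3, it receives $m$ new reserves at the start of each epoch. We choose, respectively,

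$$w^2=\frac{\varepsilon^2}{8Km}\qquad\text{and}\qquad w^2=\frac{\varepsilon^2}{8Km(d+1)E}.\tag{9}$$

All active tasks are then covered.

Histories at the start of a phase are grouped into *cells*. For Theorem 3, each cell is a single history and has offset zero. For Theorem 1, a cell specifies the phase number, the active set $J$, and the cube containing $(-\Delta_j/w)_{j\in J}$. The offset $\ell(\tau)$ is this vector minus the center of the cube.

The probability of $\tau$ under $\pi$ in task $i$ is a task-independent factor times $e^{-\Delta_i}$. So within a cell, for active $i$, it is proportional to a fixed measure times $e^{\langle\theta_i,\ell(\tau)\rangle}$. Each cell therefore defines a script whose seeds are its histories and whose policy is the continuation of $\pi$.

In each phase, the informed agent applies Lemma 4 to the script of its current cell. It adopts the output as its new virtual history and reserves.

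Call a cell *good for $i$* if $i$ is active, the epoch number is at most $E$, and the phase number is at most $N_0$. The cell determines this; in Theorem 1 the epoch condition is automatic while $i$ is active. We claim that, restricted to the event that all cells so far are good, the virtual history at each phase has the same law as under $\pi$, and the reserves are conditionally independent $\mathcal N(\theta_i)$ vectors given it. This follows by induction on the phase number, applying item 1 of Lemma 4 in each good cell.

Two consequences follow. By Lemma 5, a bad cell is reached with probability at most $4e^{-K}$. By item 2 of Lemma 4, the expected cost incurred before that is at most $V_i^\pi(c)$.

### 4.4 Removing the Reserves

**Proof of Theorems 1 and 3:** Take $K=CL$ for a large absolute constant $C$. The *blind agent* is the informed agent with every newly supplied reserve drawn from $\mathcal N(0)$. It needs no knowledge of the task.

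A *deviation* is an abort, or a phase in which all $m$ coins land tails. For Theorem 1, we also count it as a deviation if a reserve has a coordinate outside $[-K,K]$ at the start of a phase. For the informed agent in a good cell, this last event has probability at most $2mne^{-(K-1)^2/2}\le e^{-K}$. So a deviation has probability at most $15e^{-K}$ per phase.

The option agent $\sigma$ imitates the blind agent. In each phase it calls $(\mu,\beta_J)$, where $\mu$ is the named policy. When the option terminates, it checks the abort rule on the recorded steps and performs the exchanges of Lemma 2. If it finds a deviation, meets an undefined operation, or has completed $N_0$ phases, it calls one fixed option that runs to the end of the episode. Thus $\sigma$ never makes more than $N_0+1$ calls. It can be coupled to agree with the blind agent until one of these events occurs.

Fix a task $i$. Let $Z$ be the running density ratio of the blind agent to the informed agent, up to the first bad cell. Then

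$$\log Z=\sum\big(-\langle\theta_i,D\rangle+|\theta_i|^2/2\big),$$

where the sum is over newly supplied reserves only. By (9), $\sum|\theta_i|^2\le\varepsilon^2/(8K)$. For the blind agent, the linear terms form a martingale with conditionally Gaussian increments. It ever exceeds $\varepsilon/2$ with probability at most $e^{-K}$. Otherwise $\log Z\le\varepsilon/2+\varepsilon^2/16\le\log(1+\varepsilon)$.

Declare *failure* at the first bad cell, the first deviation, or the first time that $Z>1+\varepsilon$. Before failure, undefined operations have probability zero and the density ratio is at most $1+\varepsilon$. So the expected cost of $\sigma$ before failure is at most $(1+\varepsilon)V_i^\pi(c)$. The probability of failure is at most

$$e^{-K}+(1+\varepsilon)(4+15N_0)e^{-K}.\tag{10}$$

After failure, the conditional expected cost is at most $V_i^{\max}(c)$.

It remains to substitute the parameters, using $\rho^{-2}=144K^2/(wR)^2$. For Theorem 1,

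$$N_0=O\big(n\varepsilon^{-2}K^5(K+\min\{n,\log T\})\big).$$

For Theorem 3, we have $E=O(dK)$ and

$$N_0=O\big(d^2E^{5/2}K^5\Gamma\varepsilon^{-2}\big)=O\big(d^5\varepsilon^{-2}K^8(K+\log n)\big).$$

In both cases (10) is at most $\eta$ when $C$ is large. This proves (1) and the bounds on calls.

Finally, in Theorem 1 each option other than the final one is determined by a cell, an index, and $m$ cubes meeting $[-K,K]^J$. Active deficits lie in $[0,\Gamma]$, so there are $\exp(O(nK))$ cells. There are $\exp(O(nK))$ choices for each cube, and $m=O(K)$. This gives $\exp(O(nL^2))$ options. q.e.d.

**Proof of Theorem 2:** Use the same $K$ and anchors as in Theorem 1, with single histories as cells. Put $\kappa=1+\varepsilon/\sqrt{8K}$, and define $w$ by $mw^2=\kappa^2-1$. Then $w\le1/2$.

Give the informed agent a virtual hint $Y\sim\mathcal N(\mathbf 1_i)$ and independent reserves $D_1,\dots,D_m$. It simulates $\pi$ with hint $Y$. The statistic

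$$\Big(Y+w\sum_kD_k\Big)\Big/\kappa\ \sim\ \mathcal N(\kappa\mathbf 1_i)$$

is sufficient: given its value, the law of $(Y,D_1,\dots,D_m)$ does not depend on $i$. The blind agent substitutes the real hint for this statistic and samples from that conditional law.

The density ratio $Z$ now compares two Gaussians whose means differ by $\kappa-1=\varepsilon/\sqrt{8K}$. So the preceding proof applies unchanged. This time $w^{-2}=O(K^{3/2}/\varepsilon)$, which gives the stated bound. q.e.d.

## 5 Lower Bounds

We now fix a prior over the tasks. An agent's *excess cost* is its expected cost minus that of the Bayes-optimal policy. If total costs lie in $[0,1]$, an $(\varepsilon,\varepsilon)$-simulation of that policy has excess cost at most $2\varepsilon$.

**Theorem 4.** *(a) For $n\ge2$ and $\varepsilon\le10^{-5}$, there is a distribution over $n$ tasks, with total costs in $[0,1]$ and $T=O(n/\varepsilon)$, on which any option agent with excess cost at most $2\varepsilon$ makes $\Omega(n/\varepsilon)$ calls in expectation. This holds with or without a hint.*

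*(b) For even $n$, there is a distribution over $n$ tasks, with total costs in $[0,1]$ and exponentially many actions, on which any option agent with excess cost at most $1/8$ uses at least $e^{n/16}/2$ distinct options.*

**Proof:** (a) Let $b=n-1$, $k=\lfloor10^{-5}/\varepsilon\rfloor$ and $\alpha=1/(4\sqrt k)$. Task $0$ has prior probability $1/2$, and tasks $1,\dots,b$ have probability $1/(2b)$ each. The state is a step counter. An episode has $b$ blocks of $k$ rounds.

A round in block $j$ has two steps. The first shows a sign $z=\pm1$, which has probability $(1+\alpha z)/2$ in task $j$ and is fair in the other tasks. In the second, the agent picks $a$ from a grid in $[0,1]$ of mesh at most $\sqrt\varepsilon$. This costs $a^2/(bk)$ in task $0$, costs $(1-a)^2/k$ in task $j$, and is free in the other tasks. Costs are not shown during the episode.

Let $\Lambda$ be the current likelihood ratio of task $j$ to task $0$, and put $a^*=\Lambda/(1+\Lambda)$. The expected cost of the round is

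$$\frac1{2bk}\,\mathbb E_0\big[a^2+\Lambda(1-a)^2\big]=\frac1{2bk}\,\mathbb E_0\big[a^*+(1+\Lambda)(a-a^*)^2\big].$$

Actions do not affect $\Lambda$, and rounding $a^*$ to the grid costs at most $\varepsilon$ in total. The excess cost is therefore at least

$$\frac1{2bk}\sum_{\text{rounds}}\mathbb E_0(a-a^*)^2-\varepsilon.\tag{11}$$

In task $0$, the factor of $\Lambda$ due to earlier signs has mean $1$ and variance at most $e^{1/16}-1$. By Chebyshev's inequality, it lies in $[1/2,3/2]$ with probability at least $0.74$. A hint contributes an independent factor whose logarithm is normal with mean $-1$ and variance $2$. That factor lies in $[1/e,e]$ with probability at least $0.4$. So, just before a sign is shown, $\Lambda\in[1/6,6]$ with probability at least $1/4$.

Condition on such a history and on the running option. The two possible next values of $a^*$ differ by at least $2\alpha\Lambda/(1+\Lambda)^2\ge\alpha/5$. Let $q$ be the probability that the option terminates on this sign. For either sign, it continues with probability at least $1-2q$. If it continues, the law of its next action does not depend on the sign. Hence the conditional mean of $(a-a^*)^2$ is at least $(1-2q)\alpha^2/100$.

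Suppose that the expected number of calls is at most $bk/32$. In task $0$ it is then at most $bk/16$, and (11) is at least

$$\frac{\alpha^2}{200bk}\left(\frac{bk}4-\frac{bk}8\right)-\varepsilon=\frac1{25600k}-\varepsilon>2\varepsilon.$$

So more than $bk/32=\Omega(n/\varepsilon)$ calls are needed.

(b) Let the prior be uniform. In task $i$, the first outcome is a uniformly random set $X$ of $n/2$ tasks containing $i$. The next state does not record $X$. The agent then names a set of $n/2$ tasks and pays $1$ if that set misses $i$. Naming $X$ costs nothing.

A fixed option includes task $j$ in its answer with some probability $x_j$, where $\sum_jx_j=n/2$. Given $X$, it succeeds with probability equal to the average of $x_j$ over $X$. Marginally, $X$ is uniform. By Hoeffding's (1963) inequality for sampling without replacement, this average exceeds $3/4$ with probability at most $\exp(-2(n/2)(1/4)^2)=e^{-n/16}$. An agent with $M$ options therefore has expected cost at least $(1-Me^{-n/16})/4$. q.e.d.

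## 6 Conclusion

In a finite episodic task distribution, hiding the task does not force an agent to consult its history at every step. Any policy can be approximately reproduced, in all tasks at once, with a number of option calls and a number of options that depend only on the number of tasks and the accuracy. The options that achieve this terminate according to the information in each step, as in (2), and not after a fixed time.

Up to logarithmic factors, including one in the episode length, the number of calls is linear in $n$. With a hint, Theorems 2 and 4 also settle the dependence on accuracy, at $n/\varepsilon$. Without a hint, a gap between $1/\varepsilon$ and $1/\varepsilon^2$ remains. We also do not know whether the nearly linear bound needs its factor $\log T$.

Our construction uses the task models and the flows of the policy being simulated. Discovering such options efficiently from experience remains open.
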